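# A Poisson law for the fixed points and cycles of BLS-QMEE at quantization thresholds of order 1/N

Claude

*Autonomous unpublished manuscript*

**Abstract** The broad learning system based on quantized minimum error entropy (BLS-QMEE) is trained by a fixed-point iteration that rebuilds its codebook at every step. This paper asks how many fixed points the iteration has on a random training set. The setting consists of $N$ independent samples with a regular density, a fixed number of nondegenerate analytic features, a threshold $\theta/N$ with any fixed $\theta>0$, and a region where the population update is a contraction. As $N\to\infty$, the numbers of cycles of lengths $1,2,3,\dots$ in this region converge to independent Poisson variables with means $1,1/2,1/3,\dots$. Thus the region contains no fixed point with limiting probability $1/\mathrm e$, and the probability that all its initial weights lead to convergence tends to zero. The mean distribution of the fixed points is also found. In a well-specified model without regularization, its variance grows at least linearly in $\theta$.

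**Keywords** broad learning system, quantized minimum error entropy, fixed-point iteration, random mapping, Poisson limit

## 1 Introduction

The minimum error entropy (MEE) criterion is widely used for regression under non-Gaussian noise. To shorten its double summation, Chen et al. [1] replaced the inner sum by a sum over a codebook built online from the errors. Zhang, Liu and Chen [2] adapted this quantized criterion to the broad learning system. Their algorithm, BLS-QMEE, differs from [1] in two ways. It starts the codebook with an auxiliary code 0, and it differentiates each code with respect to the weights. Consequently, the features of the samples chosen as codes enter the update with their multiplicities.

The existing convergence theory rests on the contraction mapping theorem. For a large kernel bandwidth, it gives a unique attracting fixed point under the correntropy criterion [3] and the MEE criterion [4]. Theorem 1 of [2] extends the argument to BLS-QMEE, but its Jacobian holds the choice of codes and their multiplicities constant. The implemented map recomputes them, so it is only a piecewise contraction. Generic piecewise injective smooth contractions have attractors made of periodic orbits [5], but that theory does not say how many orbits occur or whether one of them is a fixed point.

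This paper determines the limiting distribution of these numbers. Under the assumptions in Subsection 3.1, with threshold $\epsilon=\theta/N$, the contributions are the following.

(1) The numbers of $k$-cycles converge to independent Poisson variables with means $1/k$. This is the law of a uniformly random mapping of a large finite set [6]. It does not depend on the features, the noise, the bandwidth or $\theta$.

(2) With positive regularization and any sufficiently large fixed bandwidth, the probability that no initial weight leads to convergence tends to $1/\mathrm e$. This happens although every frozen codebook from the region gives a contraction.

(3) The mean distribution of the fixed points is asymptotically Gaussian. In a well-specified unregularized model, the loss of efficiency is at least linear in $\theta$. In that model, a threshold independent of $N$ makes the fixed points inconsistent.

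The closest statistical precedent appears to be the theorem of Reeds [7] that the number of false maxima of the Cauchy likelihood is asymptotically Poisson with mean $1/\pi$. There a consistent root always exists, whereas here the consistent roots themselves are Poisson in number. The proof uses the Kac–Rice method [8]. The quantizer is a form of random sequential adsorption, and the idea of obtaining a local limit theorem from conditionally independent local configurations is taken from Penrose and Peres [9]. The main new step is to construct such configurations at several weight vectors at once, including very close ones.

Section 2 recalls the algorithm. Section 3 states and proves the limit theorems, and Section 4 applies them to regression models. Section 5 concludes.

## 2 Brief review of BLS-QMEE

Let $z_i=(x_i,y_i)\in[0,1]^D\times\mathbb R$, $1\le i\le N$, be the samples. Once the hidden weights are drawn, the feature and enhancement nodes form a fixed map $\Phi$. Put $a_i=\Phi(x_i)\in\mathbb R^d$ and $e_i(w)=y_i-a_i^{\mathrm T}w$. The auxiliary code has index 0, with $a_0=0$ and $y_0=0$.

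The quantizer reads the errors in order. An error within $\epsilon$ of an existing code is assigned to the nearest code, or to the older one in a tie. Any other error becomes a code and is assigned to itself. Let $s_j(w)$ count the errors assigned to index $j$, and call $s(w)=(s_0(w),\dots,s_N(w))$ the *count vector*.

For bandwidth $\sigma$ and regularization coefficient $\lambda\ge0$, put $G(t)=\exp(-t^2/2\sigma^2)$, $\psi(t)=tG(t)$ and $\bar\lambda=2\sqrt{2\pi}\lambda\sigma^3$. Writing $e_{ij}=e_i-e_j$ and $a_{ij}=a_i-a_j$, define

$$K_{w,w'}(z_i,z_j)=\big[\psi(e_{ij}(w))+G(e_{ij}(w))\,a_{ij}^{\mathrm T}(w-w')\big]a_{ij},\tag{1}$$

$$\hat g_j(w,w')=\frac1N\sum_{i=1}^NK_{w,w'}(z_i,z_j),\qquad F_s(w,w')=\frac1N\sum_{j=0}^Ns_j\hat g_j(w,w')-\bar\lambda w'.\tag{2}$$

The equation $F_s(w,w')=0$ is linear in $w'$. Its solution $w'=T_s(w)$, when unique, is the update (14)–(16) of [2] with $s$ frozen. Apart from its stopping rule, BLS-QMEE iterates

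$$T(w)=T_{s(w)}(w).$$

## 3 Fixed points and cycles of BLS-QMEE

This section first states the results. It then describes the quantizer locally, shows that periodic points are well separated, and proves a normal approximation at separated points. The cycles are counted last.

### 3.1 Assumptions and main results

The samples are independent copies of $z=(x,y)$, and $\Phi,\sigma,\lambda$ do not depend on $N$. Put $F_\infty(w,w')=\mathrm EK_{w,w'}(z_1,z_2)-\bar\lambda w'$, and let $T_\infty(w)$ be its zero in $w'$.

**(A1)** $\Phi$ is real analytic near $[0,1]^D$, and $\mathrm{Cov}(a)$ is nonsingular.

**(A2)** The density $p(x,y)$ is continuous, positive and Lipschitz in $y$, with $p+|\partial_yp|\le\Lambda(y):=C(1+|y|)^{-1-c}$ for some $C,c>0$.

**(A3)** $T_\infty$ maps a compact convex set $\Omega$ into its interior, and $\sup_\Omega\|\nabla T_\infty\|<1$ for some norm $\|\cdot\|$ on $\mathbb R^d$.

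Let $w^*$ be the fixed point of $T_\infty$ in $\Omega$, and let $f$ be the density of $e^*=e(w^*)$. Put

$$h(t)=\mathrm E\psi(e^*-t),\qquad b(t)=\mathrm E[\psi(e^*-t)a],\qquad g(z)=b(e^*)-h(e^*)a.$$

**(A4)** $\Pr(|h(e^*)|\le\eta)\le C\eta^c$ for all $\eta>0$ and some $C,c>0$.

Assumption (A1) allows the usual tanh and sigmoid nodes, but excludes constant linear combinations of nodes. Assumptions (A2)–(A4) are verified for standard models in Section 4.

**Theorem 1.** Assume (A1)–(A4), and let $\epsilon=\theta/N$ with $\theta>0$ fixed. Let $\mathcal C_k$ be the number of cycles of $T$ in $\Omega$ with least period $k$. For every fixed $m$, $(\mathcal C_1,\dots,\mathcal C_m)$ converges in distribution to independent Poisson variables with means $1,1/2,\dots,1/m$. Moreover,

$$\Pr(\text{no orbit started in }\Omega\text{ converges})\to1/\mathrm e,$$

$$\Pr(\text{every orbit started in }\Omega\text{ converges})\to0.$$

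To locate the fixed points, put $R=-\partial_{w'}F_\infty(w^*,w^*)$, $B=\nabla T_\infty(w^*)$ and $H=R(I-B)$. The matrix $H$ is symmetric and invertible. Take a Poisson process of intensity $\mu$ on $\mathbb R$ with an added point at the origin, and give the points independent uniform arrival times. Quantize with threshold 1 and no auxiliary code, and let $S_\mu$ be the count of the added point. Define

$$V_\theta=\int \mathrm{Var}(S_{\theta f(t)})\,h(t)^2\,\mathrm{Cov}(a\mid e^*=t)\,f(t)\,\mathrm dt.$$

**Theorem 2.** Under the same assumptions, there are events $\mathcal R$ with probability tending to 1 such that, for every bounded uniformly continuous $\varphi$,

$$\mathrm E\Big[1_{\mathcal R}\sum_{w\in\Omega:\,T(w)=w}\varphi\big(\sqrt N(w-w^*)\big)\Big]\to\int\varphi\;\mathrm d\mathcal N\big(0,\,H^{-1}(4\,\mathrm{Cov}\,g+V_\theta)H^{-1}\big).$$

**Conventions.** Positive constants $c,C$ may depend on the model, on $\theta$, and on the fixed number $k$ of points considered. The notation $\tilde O$ hides powers of $\log N$, and $\mathbb B(w,r)$ is a closed ball. A quantity is *negligible* if it is $O(N^{-M})$ for every $M$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. Estimates are uniform in their deterministic parameters.

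Four standard facts are used throughout.

- The reading order may be generated by independent uniform arrival times, independent of the data.
- An event that holds w.o.p. for a Poisson$(N)$ number of samples also holds w.o.p. for $N$ samples.
- If a bound holds w.o.p. for each parameter in a region of polynomial volume, then w.o.p. it fails only on a set of negligible volume. This follows from Fubini's theorem and Markov's inequality.
- By (A1), the functions $u^{\mathrm T}\Phi-t$ with $|u|=1$ vanish to uniformly bounded order. The sublevel set estimate [10] therefore gives

$$\sup_{|u|=1,\ t\in\mathbb R}\mathrm{Leb}\{x:|u^{\mathrm T}\Phi(x)-t|\le\eta\}\le C\eta^c.\tag{3}$$

For $w\in\Omega$, the density of $(x,e(w))$ also satisfies (A2), after enlarging $C$. Write $f_w$ for the density of $e(w)$.

### 3.2 Local structure of the quantizer

A *wall* is an affine function of $w$ of the form $e_i-e_j-\epsilon$ or $2e_i-e_j-e_m$, with distinct indices. All walls are $C_0$-Lipschitz for a constant $C_0$. Their signs and the arrival order determine $s(w)$. Since $n$ affine functions on $\mathbb R^d$ have $O(n^d)$ sign patterns, the set $\mathcal S=\{s(w):w\in\Omega\}$ has at most $N^C$ elements.

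Split the errors at $w$, including $e_0$, into *clusters* by cutting at all gaps longer than $2\epsilon$. Let $N^{-2}\le r\le N^{-3/2}$. A wall $W$ is *active* for $\mathbb B(w,r)$ if its indices lie in one cluster and $|W(w)|\le C_0r$. An index is *critical* if its cluster has an active wall.

Different clusters do not interact on this ball. Hence only the counts of critical indices vary there, and those counts do not depend on the arrival times of other indices.

**Lemma 1.** For fixed $w\in\Omega$, w.o.p. every cluster has $\tilde O(1)$ members, and there are $\tilde O(N^2r)$ active walls and critical indices. For $j\ge1$, $\Pr(j\text{ is critical}\mid z_j)=\tilde O(Nr)$ unless $e_j(w)$ is within $C_0r$ of $\pm\epsilon$.

*Proof.* Poissonize, and put $\ell=\epsilon\log^2N$. An interval of length $3\epsilon$ contains no sample error with probability at least $c$. Thus w.o.p. all clusters have length at most $\ell$, and all intervals of length $2\ell$ contain at most $\log^3N$ errors.

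Partition the line into intervals of length $\ell$. For each two consecutive intervals, count the walls with $|W(w)|\le C_0r$ whose errors lie in their union. These counts are 1-dependent, are all $\tilde O(1)$ w.o.p., and have total mean $\tilde O(N^2r)$. Bernstein's inequality for the truncated counts proves the first assertion.

Given $z_j$, the expected number of such walls within $\ell$ of $e_j(w)$ that involve an index outside $\{0,j\}$ is $\tilde O(Nr)$. The remaining walls give the stated exception. ∎

Fix a maximal $N^{-2}$-separated subset of $\Omega$, called the *net*. Put $g^\circ=g-\mathrm Eg$.

**Lemma 2.** (a) Fix $w\in\Omega$ and a function $\varphi(a,t)$ whose size and Lipschitz constant in $t$ are $\tilde O(1)$. Put $\varphi_j=\varphi(a_j,e_j(w))$ and $\bar\varphi_w(t)=\mathrm E[\varphi(a,t)\mid e(w)=t]$. Then w.o.p.

$$\sum_{j\ge0}s_j(w)\varphi_j-\sum_{j\ge1}\varphi_j=\sum_{j\ge1}(s_j(w)-1)\big[\varphi_j-\bar\varphi_w(e_j(w))\big]+\tilde O(1)=\tilde O(\sqrt N).\tag{4}$$

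(b) W.o.p., $\max_j|\hat g_j(w^*,w^*)-g(z_j)|=\tilde O(N^{-1/2})$, and every $s\in\mathcal S$ satisfies

$$\max_js_j=\tilde O(1),\qquad\|F_s-F_\infty\|_{C^2(\Omega\times\Omega)}=\tilde O(N^{-1/2}),\tag{5}$$

$$F_s(w^*,w^*)=\frac1N\sum_{j\ge1}(1+s_j)g^\circ(z_j)+\tilde O(N^{-1}).\tag{6}$$

*Proof.* (a) Write $\bar\varphi_w$ as a quotient of integrals over $x$. For $|t-t'|\le1$, (A2) gives

$$|\bar\varphi_w(t)-\bar\varphi_{w'}(t')|\le\tilde O(1)\,(|t-t'|+\|w-w'\|)\,\Lambda(t)/f_w(t).\tag{7}$$

Quantization moves each error by at most $\epsilon$. It therefore changes $\sum_i\bar\varphi_w(e_i)$ by at most $\tilde O(1)\sum_i\min\{1,\epsilon\Lambda(e_i)/f_w(e_i)\}$. The last sum has independent bounded terms and mean at most $\theta\int\Lambda$, so it is $\tilde O(1)$ w.o.p. Index 0 contributes $\tilde O(1)$. This proves the first equality.

Given the errors and the arrival times, the bracketed terms are independent and centered. Lemma 1 and Hoeffding's inequality give the second equality.

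(b) The bound on $\hat g_j$ is Hoeffding's inequality given $z_j$. By Lemma 1, w.o.p. each $s\in\mathcal S$ is within $\tilde O(1)$ in the $l_1$-norm of the count vector at a net point. In particular, $\max_js_j=\tilde O(1)$.

Let $P$ be the law of $z$, $P_N$ the empirical measure, and $P_s=N^{-1}\sum_js_j\delta_{z_j}$. Consider a monomial in $a$ of degree at most 4 multiplied by $\exp(\mathrm i\omega e(w))$, where $|\omega|\le\log N$. By (a) and a union bound over pairs of net points, w.o.p. its integrals against $P_N-P$ and $P_s-P$ are $\tilde O(N^{-1/2})$, uniformly in $w\in\Omega$ and $s\in\mathcal S$.

Fourier inversion in (1) expresses $K$ and its first two derivatives as integrals over $\omega$ of sums of products of two such functions. The weights have Gaussian tails in $\omega$. Now expand $P_N\otimes P_s$ around $P\otimes P$. The two linear terms are $\tilde O(N^{-1/2})$ and the product term is $\tilde O(N^{-1})$. This proves (5). It also proves (6), because $K$ is symmetric and $F_\infty(w^*,w^*)=0$. ∎

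Let $\mathcal R$ be the event in Lemma 2(b). On $\mathcal R$, for large $N$, the matrices $-\partial_{w'}F_s$ are uniformly positive definite. All $T_s$, $s\in\mathcal S$, are then contractions of $\Omega$ with a common factor below 1, and $T_s(w^*)=w^*+\tilde O(N^{-1/2})$.

Fix a permutation $\pi$ of $\{1,\dots,k\}$. For $\mathbf s=(s^1,\dots,s^k)\in\mathcal S^k$ and $\mathbf w\in\Omega^k$, put

$$\mathbf F_{\mathbf s}(\mathbf w)=\big(F_{s^l}(w_l,w_{\pi(l)})\big)_l,\qquad\mathbf s(\mathbf w)=(s(w_l))_l,\qquad\mathbf F(\mathbf w)=\mathbf F_{\mathbf s(\mathbf w)}(\mathbf w).$$

On $\mathcal R$, the contraction mapping theorem in the maximum norm gives a unique zero $\mathbf w(\mathbf s)$ of $\mathbf F_{\mathbf s}$, and

$$|\mathbf F_{\mathbf s}(\mathbf w)|\ge c\|\mathbf w-\mathbf w(\mathbf s)\|,\qquad\|w_l(\mathbf s)-w^*\|\le\Delta:=N^{-1/2}\log^CN.\tag{8}$$

On $\mathcal R$, let $X_\pi$ count the zeros of $\mathbf F$ in $\Omega^k$ with distinct entries. Off $\mathcal R$, put $X_\pi=0$. Then $X_\pi\le N^C$, so events of negligible probability can be discarded when computing its mean.

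**Lemma 3.** For every $\eta>0$, the probability that $\mathcal R$ holds and $|W(w_l(\mathbf s))|\le\eta$ for some wall $W$, some $l$ and some $\mathbf s\in\mathcal S^k$ is at most $N^C\eta$.

*Proof.* Fix $W$, $l$, and an index $i\ge1$ of $W$. Fix the arrival times and all data except $y_i$. The walls are affine in $(w,y_i)$, so at most $N^C$ tuples $\mathbf s$ occur as $y_i$ varies.

Fix one tuple, and let $y,y'$ be two values of $y_i$ at which $\mathcal R$ holds and this tuple belongs to $\mathcal S^k$. By (2) and (5), the corresponding frozen maps differ by $\tilde O(1/N)|y-y'|$. The same bound holds for their zeros. Since $y_i$ has coefficient $\pm1$ or 2 in $W$, the values of $W(w_l(\mathbf s))$ differ by at least $|y-y'|/2$. The exceptional set of $y_i$ thus has diameter at most $4\eta$. Boundedness of $p$ and a union bound finish the proof. ∎

### 3.3 Randomness from the arrival order

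Fix $0<\gamma<1/6$, and put $\delta=N^{\gamma-2}$ and $\rho=N^{-3/4}$. The constants $c,C$ in exponents below do not depend on $\gamma$.

**Lemma 4.** Let $w_l,w_l'\in\mathbb B(w^*,2\Delta)$, $1\le l\le n\le k$, be deterministic, with the $w_l$ being $\delta/2$-separated. After a suitable deterministic reordering, put $r_l=\min(\{\epsilon\}\cup\{\|w_l-w_m\|:m<l\})$. For each $l$, there is a family $\mathcal G_l$ of disjoint pairs $(i,j)$, called *switches*. It depends on the data but not on the arrival times, and has the following properties.

(a) On $\mathbb B(w_l,N^{-2})$, the errors $e_i,e_j$ are within $\epsilon$ of each other and more than $\epsilon$ from all remaining errors.

(b) On $\mathbb B(w_m,N^{-2})$, each of $e_i,e_j$ is more than $\epsilon$ from every other error. This holds for $m<l$, and for all $m\ne l$ if the points are $\rho$-separated.

(c) Put $J_{ij}=\hat g_i(w_l,w_l')-\hat g_j(w_l,w_l')$. For each $t\in\mathbb R^d$, w.o.p.

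$$\sum_{(i,j)\in\mathcal G_l}\sin^2(t^{\mathrm T}J_{ij})\ge cN^2r_l\min\{1,|t|^2\}.$$

*Proof. Construction.* By (3), there are $x',x''$ such that $|(\Phi(x')-\Phi(x''))^{\mathrm T}(w_l-w_m)|\ge2\kappa\|w_l-w_m\|$ for all $l\ne m$, where $\kappa\in(0,1)$ is a constant. Order the points increasingly along this direction. For $x_i,x_j$ within a small fixed distance of $x',x''$ respectively,

$$e_{ij}(w_m)-e_{ij}(w_l)\ge\kappa\|w_l-w_m\|\qquad(m<l).\tag{9}$$

By (A4), there is a compact interval $\mathcal I$ of positive length that avoids 0 and the zeros of $h$. Call $(i,j)$ a *candidate* if $\{i,j\}$ is a cluster at $w_l$, $e_i(w_l)\in\mathcal I$, and

$$\epsilon-\kappa r_l/2\le e_{ij}(w_l)\le\epsilon-\kappa r_l/4.$$

A candidate is a switch if $x_i,x_j$ lie in the above neighborhoods and no third error is within $2\epsilon$ of $e_i$ or $e_j$ at any $w_m$. Properties (a) and (b) follow from (9), since $r_l\gg N^{-2}$ and $\rho\gg\epsilon$.

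*Number of switches.* Poissonize, and split $\mathcal I$ into intervals of length about $N^{-1/4}$. Let $Y$ count the switches with $e_i(w_l)$ in one interval, and put $\mu=N^{7/4}r_l$. The regions required to be empty have bounded total intensity. Mecke's formula therefore gives $\mathrm EY\ge c\mu$ and $\mathrm EY^2\le C(\mu+\mu^2)$. The counts for every third interval are independent, because $\Delta\ll N^{-1/4}$.

A sum of independent nonnegative variables $Y_q$ falls below half its mean with probability at most $\exp(-(\sum\mathrm EY_q)^2/(8\sum\mathrm EY_q^2))$ [11]. Hence there are at least $c_1N^2r_l$ switches w.o.p. Bernstein's inequality, over intervals of length $\epsilon$, shows that there are at most $C_1N^2r_l$ candidates w.o.p.

*Oscillation.* Return to $N$ samples, and condition on the errors at $w_l$. They determine the candidates, and the $x_i$ remain independent. Their conditional densities are bounded above and below when $e_i(w_l)\in\mathcal I$. Discarding a negligible event, assume that $N^{-1}\sum_m\psi(e_m(w_l)-\cdot)=h+o(1)$ uniformly on $\mathcal I$.

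Let $t\ne0$ and $u=t/|t|$. Call a candidate *bad* if $|\sin(t^{\mathrm T}J_{ij})|<\eta\min\{1,|t|\}$. The claim is that for every $\beta>0$ there is $\eta>0$, independent of $t$, such that any $n_0=\lceil\log^2N\rceil$ given candidates are all bad with probability at most $\beta^{n_0}$.

The gradient of $u^{\mathrm T}\Phi$ is nonzero almost everywhere. By compactness in $u$, the cube has a fixed partition into small cubes with the following property. Outside cubes of total conditional probability at most $\beta/2$, some partial derivative of $u^{\mathrm T}\Phi$ has modulus at least $c_\beta$ throughout each cube.

Condition on the cubes containing the first members $x_i$ of the given candidates. Suppose $n'$ of these cubes are nonexceptional. Fix all input coordinates except the $n'$ corresponding to the selected partial derivatives. By (1), the Jacobian of the $n'$ values $u^{\mathrm T}J_{ij}$ has diagonal entries $-h(e_i)\,\partial(u^{\mathrm T}\Phi)(x_i)+o(1)$ and off-diagonal entries $O(1/N)$.

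The diagonal entries have constant signs, so the averages of this Jacobian along segments are diagonally dominant. The map is thus injective, its determinant is at least $(c'_\beta)^{n'}$ in modulus, and its coordinates are bounded. The bad values of each coordinate have measure $O(\eta)$. These $n'$ candidates are therefore all bad with probability at most $(C_\beta\eta)^{n'}$. Averaging over the cubes gives the bound $(\beta/2+C_\beta\eta)^{n_0}$, which proves the claim.

Apply Markov's inequality to the number of $n_0$-subsets of bad candidates. The probability of at least $c_1N^2r_l/2$ bad candidates is at most $(3C_1\beta/c_1)^{n_0}$, which is negligible for small $\beta$. This proves (c). ∎

Condition on everything except the arrival order inside each switch of $\mathcal G_l$. Near $w_l$, the earlier member receives count 2 and the later member receives count 0. Thus, for $w\in\mathbb B(w_l,N^{-2})$,

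$$F_{s(w)}(w_l,w_l')=\mathrm{const}(w)+\frac1N\sum_{\mathcal G_l}\pm J_{ij},\tag{10}$$

with independent fair signs. These signs do not affect the count vectors on the balls in Lemma 4(b).

Esseen's inequality [12] bounds the probability that a random vector $Y$ lies in a ball of radius $r$ by $Cr^d\int_{|t|\le1/r}|\mathrm E\,\mathrm e^{\mathrm it^{\mathrm T}Y}|\,\mathrm dt$. Use it with $|\cos v|\le\exp(-\frac12\sin^2v)$ and Lemma 4(c). For data in an event of overwhelming probability, and each such $w$, it gives

$$\Pr_{\text{signs}}\big(|F_{s(w)}(w_l,w_l')|\le C\delta\big)\le C'\delta^dr_l^{-d/2}.\tag{11}$$

For a $\rho$-separated tuple $\mathbf w\in\mathbb B(w^*,2\Delta)^k$, apply (10) to the index $l$ with the largest $|t_l|$. Uniformly in $\mathbf t\in\mathbb R^{kd}$, this gives

$$\big|\mathrm E\exp\big(\mathrm i\sqrt N\,\mathbf t^{\mathrm T}\mathbf F(\mathbf w)\big)\big|\le\exp\big(-c\min\{|\mathbf t|^2,N\}\big)+\text{negligible}.\tag{12}$$

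### 3.4 Separation of periodic points

**Lemma 5.** The expected number of tuples counted by $X_\pi$ with two entries within $2\rho$ of each other tends to zero.

*Proof.* Given a counted tuple, choose a maximal $\delta$-separated subset of its entries, and round it to net points $v_1,\dots,v_n$. Since $T$ permutes the entries, there is a map $\varpi$ of $\{1,\dots,n\}$ into itself for which all the events

$$\mathcal A_l=\big\{|F_{s(w)}(v_l,v_{\varpi(l)})|\le C\delta\text{ for some }w\in\mathbb B(v_l,N^{-2})\big\}$$

occur. Call $(v_1,\dots,v_n,\varpi)$ a *skeleton* of the tuple. By Lemma 1, w.o.p. each ball $\mathbb B(v_l,2\delta)$ carries at most $N^{C\gamma}$ count vectors. A counted tuple is determined by its count vectors, so at most $N^{C\gamma}$ tuples share a skeleton.

Order a deterministic skeleton as in Lemma 4. W.o.p. the active walls split $\mathbb B(v_l,N^{-2})$ into $\tilde O(1)$ pieces, which do not depend on the arrival times. The signs of $\mathcal G_l$ do not affect $\mathcal A_1,\dots,\mathcal A_{l-1}$. Apply (11) to one point of each piece, successively for $l=n,\dots,1$. This gives, w.o.p.,

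$$\Pr(\mathcal A_1\cap\dots\cap\mathcal A_n\mid\text{data})\le\prod_l\tilde O(\delta^dr_l^{-d/2}).\tag{13}$$

With the earlier points fixed, the sum of $\delta^dr_l^{-d/2}$ over admissible net points in a ball of radius $r\ge\epsilon$ is at most

$$CN^{\gamma d}\big(r^d\epsilon^{-d/2}+\epsilon^{d/2}\big).\tag{14}$$

This is $\tilde O(N^{\gamma d})$ for $r=2\Delta$ and $O(N^{\gamma d-d/4})$ for $r=3\rho$.

*Case 1: some distance between entries lies in $[\delta,2\rho]$.* Include both entries in the skeleton. By (13) and (14), these tuples have expected number at most $N^{C\gamma-d/4}$.

*Case 2: no distance lies in $[\delta,2\rho]$, but some distance is smaller than $\delta$.* Take a closest pair $w,\tilde w$, with count vectors $s,\tilde s$. Then $s\ne\tilde s$, since otherwise their images would be a closer pair of distinct entries. Include $w$ in the skeleton, and let $v$ be its net point.

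Lemma 1 gives $\|s-\tilde s\|_1=\tilde O(N^\gamma)$. Hence $\|T(w)-T(\tilde w)\|=\tilde O(N^{\gamma-1})<2\rho$, and this distance must be smaller than $\delta$. Comparing the two update equations gives

$$\sum_j(s_j-\tilde s_j)\hat g_j(w,T(w))=O(N\delta).$$

By Lemma 2(b) and $\gamma<1/6$,

$$\Big|\sum_j(s_j-\tilde s_j)\big[b(e_j(v))-h(e_j(v))a_j\big]\Big|\le N^{-1/3}.\tag{15}$$

Let $\mathcal D(v)$ be the event that (15) holds for two different count vectors occurring on $\mathbb B(v,2\delta)$.

To bound its probability, note that $s_j\ne\tilde s_j$ for some critical $j\ge1$. By Lemma 1 and (A4), the probability that some critical $j\ge1$ has $|h(e_j(v))|<N^{-1/6}$ is at most $N^{C\gamma-c}$.

For any other $j$, fix the errors at $v$, the arrival times, and all $x_i$ with $i\ne j$. The $\tilde O(N^\gamma)$ active walls are now fixed affine functions of $(w,a_j^{\mathrm T}(w-v))\in\mathbb R^{d+1}$. Thus $s-\tilde s$ belongs to a list of at most $N^{C\gamma}$ vectors that does not depend on $x_j$. For each vector with nonzero $j$th entry, (15) confines $a_j$ to a ball of radius $N^{-1/6}$. By (3), the possible $x_j$ have total measure at most $N^{C\gamma-c}$.

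The density of $(x_j,e_j(v))$ is bounded by $\Lambda$, and Lemma 1 gives

$$\sum_j\int\Lambda(t)\Pr(j\text{ is critical}\mid e_j(v)=t)\,\mathrm dt=\tilde O(N^\gamma).$$

Consequently $\Pr(\mathcal D(v))\le N^{C\gamma-c}$.

In the present case all $r_l$ equal $\epsilon$. Delete the $\tilde O(N^\gamma)$ switches containing an index critical for $\mathbb B(v,2\delta)$. Lemma 4(c) remains valid, and the remaining signs do not affect $\mathcal D(v)$. Therefore (13) holds with $\mathcal D(v)$ added to the intersection and the factor $\Pr(\mathcal D(v)\mid\text{data})$ added on the right. Summing with (14), Case 2 contributes at most $N^{C\gamma-c}$.

Both contributions tend to zero when $\gamma$ is small enough. ∎

### 3.5 Normal approximation at separated weights

**Lemma 6.** Let $w_1,\dots,w_k\in\mathbb B(w^*,2\Delta)$ be deterministic and $\rho$-separated, and put $Z_l=\sqrt NF_{s(w_l)}(w^*,w^*)$. There is a matrix $\Gamma$, independent of $N$ and of the points, with diagonal blocks $4\,\mathrm{Cov}\,g+V_\theta$, such that

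$$\mathrm E\,\mathrm e^{\mathrm i\mathbf t^{\mathrm T}\mathbf Z}=\mathrm e^{-\mathbf t^{\mathrm T}\Gamma\mathbf t/2}+O(N^{-c})\qquad(|\mathbf t|\le\log N).$$

*Proof. Reduction.* Put $\zeta_l=g-\mathrm E[g\mid e(w_l)]$ and $q_{jl}=s_j(w_l)-1$. By (4) and (6), w.o.p. $Z_l=U_0+U_l+\tilde O(N^{-1/2})$, where

$$U_0=\frac2{\sqrt N}\sum_jg^\circ(z_j),\qquad U_l=\frac1{\sqrt N}\sum_jq_{jl}\zeta_l(z_j).$$

Remove the auxiliary code, and add or delete samples to make their number Poisson$(N)$. W.o.p. this changes $\tilde O(\sqrt N)$ coefficients by $\tilde O(1)$ each. Given the errors at $w_l$ and the arrival times, the $\zeta_l(z_j)$ are independent and centered. Hoeffding's inequality shows that $U_0$ and each $U_l$ change by $\tilde O(N^{-1/4})$.

Next set $q_{jl}=0$ when the cluster of $j$ has more than $\log^4N$ members. W.o.p. this changes nothing. Now $q_{jl}=\tilde O(1)$, and it depends only on errors within $\ell=3\epsilon\log^4N$ of $e_j(w_l)$ and their arrival times. All the sums have mean zero.

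*Normality.* Group the terms of $U_l$ by placing $e_j(w_l)$ in intervals of length $N^{-1/4}$. Group those of $U_0$ in the same way using $e_j^*$. After centering, this writes $\sum_lt_l^{\mathrm T}(U_0+U_l)$ as a sum of 2-dependent variables $Y_q$. Each group has $O(N^{3/4})$ terms on average, and conditional independence gives $\sum_q\mathrm E|Y_q|^3=\tilde O(N^{-1/8})$.

For such a sum $Y$, Stein's method [13] gives

$$|\mathrm E\,\mathrm e^{\mathrm iY}-\mathrm e^{-\mathrm{Var}(Y)/2}|\le C\sum_q\mathrm E|Y_q|^3.$$

It remains to compute the covariances.

*Covariances.* Let $\mathfrak m$ be the intensity measure of the samples with their arrival times, and let $\mathsf D$ be the add-one-point difference. Square-integrable Poisson functionals satisfy [14, Theorem 18.6]

$$\mathrm{Cov}(X,Y)=\sum_{n\ge1}\frac1{n!}\int\mathrm E\mathsf D^nX\;\mathrm E\mathsf D^nY\,\mathrm d\mathfrak m^n.\tag{16}$$

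Split $U_l$ according to intervals of length $\ell$ for $e_j(w_l)$. Each part depends on a slab of the sample space with $\mathfrak m$-mass $\tilde O(1)$. Its expected $n$th difference is at most $3^n\tilde O(N^{-1/2})$, and vanishes unless all $n$ points lie in that slab.

For $m\ne l$, a slab for $w_l$ meets a slab for $w_m$ in mass $\tilde O((\ell/\rho)^c)$, by (3). The masses of all these intersections sum to $O(N)$. The terms $n\ge2$ of (16) therefore contribute $O(N^{-c})$ to $\mathrm{Cov}(U_l,U_m)$. They contribute nothing to $\mathrm{Cov}(U_0,U_l)$.

Let $q$ be the coefficient of a point $z$ inserted at time $\tau$. Changes in the other coefficients multiply conditionally centered variables. Hence

$$\mathrm E\mathsf D_{z,\tau}U_l=N^{-1/2}\mathrm E[q\mid z,\tau]\,\zeta_l(z),\qquad\mathrm{Cov}(U_l)=\mathrm E[q^2\zeta_l\zeta_l^{\mathrm T}].$$

Within $\ell$ of the inserted error, the error process is within $\tilde O(\Delta)$ in total variation of a homogeneous process of intensity $Nf(e^*)$. Cluster sizes in that process have uniform exponential tails. For $n=1,2$, it follows that $\mathrm E[q^n\mid z,\tau]=m_n+O(N^{-c})$, where $m_n$ is $\mathrm E[(S_\mu-1)^n\mid\tau]$ evaluated at $\mu=\theta f(e^*)$. By (7), $\zeta_l$ is within $\tilde O(\Delta)$ in mean of

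$$\zeta=-h(e^*)\big(a-\mathrm E[a\mid e^*]\big).$$

Each point of a stationary process is assigned to exactly one code, so $\mathrm ES_\mu=1$. Thus $m_1$ averages to zero over $\tau$, and $\mathrm{Cov}(U_0,U_l)=O(N^{-c})$. The lemma follows with

$$\Gamma_{ll}=4\,\mathrm{Cov}\,g+V_\theta,\qquad\Gamma_{lm}=4\,\mathrm{Cov}\,g+\mathrm E[m_1^2\zeta\zeta^{\mathrm T}]\quad(l\ne m).\qquad∎$$

### 3.6 Counting the cycles

*Proof of Theorems 1 and 2.* Let $\mathcal U$ be the set of $\rho$-separated tuples in $\mathbb B(w^*,2\Delta)^k$. Put $u_l=\sqrt N(w_l-w^*)$, and define

$$(A\mathbf u)_l=R(u_{\pi(l)}-Bu_l).$$

The map $A$ is invertible because $\|B\|<1$. Let $\eta=N^{-M}$, where the constant $M$ will be large. Let $\chi$ be the centered Gaussian density on $\mathbb R^{kd}$ with covariance $\eta^4I$, and put

$$I_\pi=|\det A|\int_{\mathcal U}\chi(\mathbf F(\mathbf w))\,\mathrm d\mathbf w.$$

*The mean of $I_\pi$.* By (5), on $\mathcal R$,

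$$\sqrt N\,\mathbf F(\mathbf w)=\mathbf Z-A\mathbf u+\tilde O(N^{-1/2}).$$

Comparing Lemma 6 with (12) at fixed $\mathbf t$ shows that $\Gamma$ is positive definite. Let $p_\Gamma$ be the density of $\mathcal N(0,\Gamma)$. Apply Fourier inversion, using Lemma 6 for $|\mathbf t|\le\log N$ and (12) elsewhere. The Fourier transform of $\chi$ has polynomially bounded integral, so the second region is negligible. Uniformly on $\mathcal U$,

$$\mathrm E\chi(\mathbf F(\mathbf w))=N^{kd/2}\big[p_\Gamma(A\mathbf u)+O(N^{-c})\big].\tag{17}$$

In the variables $\mathbf u$, the set $\mathcal U$ has volume $\tilde O(1)$, and its indicator tends to 1 almost everywhere. Therefore

$$\mathrm EI_\pi\to|\det A|\int p_\Gamma(A\mathbf u)\,\mathrm d\mathbf u=1.$$

*Comparison with $X_\pi$.* On $\mathcal R$, split the integral according to the value $\mathbf s$ of $\mathbf s(\mathbf w)$. By (8), the contribution outside $\mathbb B(\mathbf w(\mathbf s),\eta)$ is negligible. On this ball, $\mathbf F_{\mathbf s}$ has derivative $-A+o(1)$. A change of variables gives

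$$|\det A|\int_{\mathbb B(\mathbf w(\mathbf s),\eta)}\chi(\mathbf F_{\mathbf s}(\mathbf w))\,\mathrm d\mathbf w=1+o(1).$$

In particular, $I_\pi\le N^C$ on $\mathcal R$, with $C$ independent of $M$. By Lemma 3, for large $M$, the event that a wall meets a coordinate projection of one of these balls contributes $o(1)$ to both $\mathrm EI_\pi$ and $\mathrm EX_\pi$. The complement of $\mathcal R$ contributes negligibly.

Outside these events, $\mathbf s(\cdot)$ is constant on each ball. If the ball for $\mathbf s$ meets $\mathcal U\cap\{\mathbf s(\cdot)=\mathbf s\}$, its center is counted by $X_\pi$. Conversely, the ball around a counted $2\rho$-separated tuple lies entirely in that set. Lemma 5 now gives $\mathrm EX_\pi\to1$.

*The Poisson law.* If $\pi$ has $n_j$ cycles of length $j$, then

$$X_\pi=1_{\mathcal R}\prod_jj^{n_j}\,\mathcal C_j(\mathcal C_j-1)\cdots(\mathcal C_j-n_j+1).$$

All joint factorial moments of the variables $1_{\mathcal R}\mathcal C_j$ thus converge to $\prod_jj^{-n_j}$. These moments determine the stated Poisson law.

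*Convergent orbits.* Work on $\mathcal R$. If an orbit in $\Omega$ converges to $w$, some count vector $s$ occurs infinitely often, so $T_s(w)=w$. By Lemma 3, almost surely no such $w$ lies on a wall. Hence $s(w)=s$ and $T(w)=w$. A convergent orbit therefore exists exactly when $\mathcal C_1\ge1$, which gives the limit $1/\mathrm e$.

If all orbits converge, then $\mathcal C_2=\dots=\mathcal C_m=0$ for every $m$. This event has limiting probability $\exp(-\sum_{j=2}^m1/j)$, which tends to zero with $m$. Theorem 1 follows.

For Theorem 2, take $k=1$, so that $A=H$. Insert $\varphi(u)$ in the integral and in the count, assuming $\varphi\ge0$ by linearity. The comparison is unchanged, and (17) gives the limit $|\det H|\int\varphi(u)p_\Gamma(Hu)\,\mathrm du$. ∎

Lemma 3 also shows that, almost surely on $\mathcal R$, every cycle avoids the walls. Each cycle therefore attracts an open set of initial weights.

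## 4 Examples

Throughout this section (A1) holds, $x$ has a positive continuous density, and $y=m(x)+\xi$. Here $m$ is continuous and $\xi$ is independent of $x$.

### 4.1 Regression with non-Gaussian noise

Let $\xi$ be a finite Gaussian mixture, as in the simulations of [2], or a Student variable, including the Cauchy case. Then (A2) holds.

The function $h$ is a constant multiple of $(f*G)'$. It is analytic and not identically zero, so its zeros in a bounded interval are finite in number and order. The error $e^*$ is $\xi$ plus a bounded independent variable. For large $|t|$, this gives $|h(t)|\ge\mathrm e^{-Ct^2}$ for Gaussian mixtures and $|h(t)|\ge|t|^{-C}$ for Student noise. Together with the respective tail bounds, these estimates prove (A4). The next two subsections use either noise family.

### 4.2 Regression with a large bandwidth

Let $\lambda>0$ and $\Omega=\{\|w\|_1\le\nu\}$, as in Theorem 1 of [2]. Since $|\psi|\le\sigma$, $|\psi'|\le1$ and $\bar\lambda$ is proportional to $\sigma^3$, both $T_\infty$ and $\nabla T_\infty$ are $O(\sigma^{-2})$ on $\Omega$. Thus (A3) holds for every sufficiently large $\sigma$.

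For any count vector, every solution of $F_s(w,w)=0$ in $\mathbb R^d$ has norm $O(\sigma^{-2})$. Every convergent orbit therefore eventually enters $\Omega$. Theorem 1 gives the following global statement.

**Corollary 1.** In this model, fix $\lambda,\theta>0$ and a sufficiently large $\sigma$, and let $\epsilon=\theta/N$. The number of fixed points in $\mathbb R^d$ is asymptotically Poisson with mean 1. With probability tending to $1/\mathrm e$, the iteration converges from no initial weight.

### 4.3 Regression in a well-specified model

Let $m(x)=\Phi(x)^{\mathrm T}w^*$ and $\lambda=0$, with any $\sigma>0$. Let $\xi_{12}$ be the difference of two independent noise variables. Then $F_\infty(w^*,w^*)=0$, and differentiation gives $B=\beta I$, where

$$\beta=\frac{\mathrm E[\xi_{12}^2G(\xi_{12})]}{\sigma^2\,\mathrm EG(\xi_{12})}=1-\frac{\mathrm E\psi'(\xi_{12})}{\mathrm EG(\xi_{12})}.$$

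Both $\psi'=-\sigma^2G''$ and the law of $\xi_{12}$ have nonnegative Fourier transforms, so $0<\beta<1$. Hence (A3) holds on a small ball around $w^*$.

Here $g=-h(\xi)(a-\mathrm Ea)$. The proof of Lemma 2 also applies to $s=(0,1,\dots,1)$. It shows that unquantized MEE has asymptotic covariance $4H^{-1}\mathrm{Cov}(g)H^{-1}$.

Codes at threshold 1 have intensity at most 1, so $\Pr(S_\mu>0)\le1/\mu$. Since $\mathrm ES_\mu=1$, the Cauchy–Schwarz inequality gives $\mathrm{Var}(S_\mu)\ge\mu-1$. The covariance in Theorem 2 is therefore the MEE covariance multiplied by

$$1+\frac{\int\mathrm{Var}(S_{\theta f})\,h^2f}{4\int h^2f}\ \ge\ \frac34+\theta\,\frac{\int h^2f^2}{4\int h^2f}.$$

Increasing $\theta$ limits the codebook to $N/\theta+1$ codes per unit length, but raises the variance at least in proportion to $\theta$. A threshold that does not shrink has a stronger effect.

**Proposition 1.** In this well-specified model, let $\epsilon>0$ be fixed, and use the first $N$ samples of an infinite sequence. Almost surely, there is $r>0$ such that $T$ has no fixed point in $\mathbb B(w^*,r)$ for all large $N$.

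*Proof.* Quantize the infinite sequence at $w^*$. Since $f>0$, consecutive codes in the final codebook are almost surely less than $2\epsilon$ apart. Let $p_j$ be the noise probability of the nearest-neighbor cell of code $j$, with $p_j=0$ for other indices.

Almost surely no wall vanishes at $w^*$. Each finite initial part of the run is therefore unchanged for $w$ near $w^*$. Once a code and its two neighbors exist, no further code can appear between them. The law of large numbers gives $s_j(w)/N\to p_j$ for each code $j$ as $(N,w)\to(\infty,w^*)$. Both sequences sum to 1, so the convergence holds in $l_1$. Since the $\hat g_j$ are uniformly bounded,

$$F_{s(w)}(w,w)\to-\sum_jp_j\,h(e_j^*)(a_j-\mathrm Ea).$$

Given the noise, the terms are independent. At least one has no atoms, by (3) and (A4). The limit is thus nonzero almost surely. ∎

## 5 Conclusion

Under (A1)–(A4) and at thresholds $\theta/N$, the short cycles of BLS-QMEE have the same limit law as those of a uniformly random mapping. Contraction for every frozen codebook therefore ensures neither existence nor uniqueness of a fixed point. With high probability, all periodic points in $\Omega$ lie within $\tilde O(N^{-1/2})$ of $w^*$, so the result is compatible with training curves that appear flat.

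The theorems do not cover the update of [1], which treats the codes as constants. They also do not identify the orbit selected by the least-squares initialization, or the cycle law for general thresholds between $1/N$ and a constant. These questions are left open.
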